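\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{THEOREM}
\newtheorem{corollary}{COROLLARY}
\newtheorem{lemma}{LEMMA}
\theoremstyle{definition}
\newtheorem{definition}{DEFINITION}
\newtheorem{remark}{REMARK}
\newcommand{\cA}{\mathcal A}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\off}{\operatorname{off}}
\newcommand{\rnt}{\sqrt{NT}}

\begin{document}
\title{A necessary and sufficient condition for oracle inference in two-dimensional heterogeneous panel data models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a panel regression whose coefficients are constant on unknown blocks of the individual-by-period rectangle. This paper determines for which classes of block structures the coefficients can be estimated as if the blocks were known. With finitely many separated blocks, independent observations and $\log N\ll T\le N$, this is possible if and only if the class excludes large \emph{diagonal patterns}: square subpanels whose diagonal lies in one block and whose other cells lie in a second. If the condition fails and $N/T\to\infty$, no estimator is even $\sqrt{NT}$-consistent. If it holds, one estimator, which does not know the class, is asymptotically equivalent to the oracle. The result covers groups, cohorts, individual-specific break dates and latent thresholds, and does not require the memberships to be recoverable. We also determine the computational cost. Any fixed tolerance relative to the oracle is attained in polynomial time, and asymptotic equivalence in time $(NT)^h$ for any $h\to\infty$. Under the planted clique hypothesis no fixed $h$ suffices, even for three groups and two cohorts.

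\medskip\noindent
\textbf{Keywords:} Panel data, Two-dimensional heterogeneity, Oracle property, Structural breaks, Star number, Planted clique.
\end{abstract}

\section{Introduction}

Regression coefficients in panel data often differ across individuals and change over time. When they take only a few values, pooling the observations that share a value gives $\rnt$-consistent estimates and standard tests. The researcher does not know which observations to pool. The main theoretical goal is therefore an \emph{oracle property}: a feasible estimator should behave like least squares computed with the true memberships.

For heterogeneity in one dimension, such results are available for latent groups \citep{BM,SSP} and for common breaks \citep{QS}. In two dimensions, \citet{OW} allow each group its own break dates, while \citet{LOW} and \citet{WPS} let the memberships change at a common break. For the latent block model, which has finitely many row and column clusters, \citet{BKM} show that the observed likelihood is asymptotically equivalent to the complete one. Each of these results concerns a specified type of structure whose memberships can be recovered with high accuracy.

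\citet{WYRX} proposed a model containing all these geometries. Their blocks are arbitrary subsets of the rectangle, and nonadjacent periods may share a coefficient. They use a doubly fused concave penalty, and their main theorem states that the oracle estimator is a local minimizer of the objective. A statement of this kind does not say that the data can identify that minimizer, as \citet{SST} point out for the one-dimensional method of \citet{MH}. This leaves open which two-dimensional structures allow oracle inference, by any method and at what cost.

We answer this question in terms of one number, the order $s(Z)$ of the largest diagonal pattern in the membership array $Z$. Theorem~\ref{upper} and Corollary~\ref{cor} give oracle inference, uniformly over all structures with bounded $s(Z)$. They need no minimal group or cohort size, and the number of distinct individual paths may diverge. Theorem~\ref{iff} shows that bounded $s(Z)$ is necessary. For example, when $N\ge T$, oracle inference is possible if every individual has at most one break, at its own arbitrary date. It is impossible if two arbitrary breaks are allowed. Theorem~\ref{hard} shows that the barely superpolynomial running time in Corollary~\ref{cor} is unavoidable under the planted clique hypothesis.

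Our estimator leaves some cells unclassified. Discarding $o(NT)$ cells costs nothing to first order, whereas mislabelling $\rnt$ cells can cause a bias as large as the standard error. The task is thus to label almost all cells while making only $o(\rnt)$ mistakes, although a single cell carries only bounded information about its label.

Several ingredients come from other fields. The number $s(Z)$ is a version of the star number that \citet{HY} introduced in active learning, and Lemma~\ref{comb}(iv) is the analogue of their bound on regions of disagreement. Classification with abstention is studied by \citet{EW} for noiseless labels. We enumerate small sets of individuals as in \citet{AKK}, and combine enumeration with a spectral test as in \citet{AKS}. Splitting a panel along both dimensions is used by \citet{AADS}, among others. The reduction from planted clique follows the approach of \citet{MW}.

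Section 2 sets out the model and Section 3 the estimator. Section 4 states the results, Section 5 discusses tuning, and Section 6 concludes. All proofs are in the Appendix.

\medskip\noindent\textbf{Notation.} Rows are individuals and columns are periods. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\gamma_{\min},\gamma_{\max}$ for extreme eigenvalues. The matrix $\off(M)$ is $M$ with its diagonal set to zero. The abbreviation w.p.a.1 means with probability approaching one.

\section{The Model}

We observe $(y_{it},x_{it})$ for $i\le N$ and $t\le T$, where $x_{it}\in\mathbb R^P$ may contain an intercept, $P$ is fixed, and
\begin{equation}\label{model}
y_{it}=x_{it}^\top\beta_{it}+\epsilon_{it},\qquad \beta_{it}=\alpha_{z_{it}},\qquad z_{it}\in\{1,\dots,L\}.
\end{equation}
The \emph{structure} $Z=(z_{it})$ is nonrandom, and its blocks are $\cA_l=\{(i,t):z_{it}=l\}$. The number $L$, the structure and the coefficients are unknown. The oracle estimator $\tilde\alpha_l$ is least squares on $\cA_l$, with a generalized inverse if necessary. Put $\tilde\beta_{it}=\tilde\alpha_{z_{it}}$.

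\begin{definition}
A \emph{diagonal pattern} of order $s\ge2$ consists of distinct individuals $i_1,\dots,i_s$, distinct periods $t_1,\dots,t_s$ and labels $l\ne l'$ such that
\[
z_{i_jt_j}=l\quad\text{for all }j,\qquad z_{i_jt_{j'}}=l'\quad\text{for all }j\ne j'.
\]
The \emph{diagonal number} $s(Z)$ is the largest order of such a pattern, or $1$ if there is none.
\end{definition}

The diagonal number is easy to bound in familiar models.
\begin{enumerate}
\item[(E1)] \emph{Groups or cohorts.} If $Z$ has at most $K$ distinct rows, or at most $K$ distinct columns, then $s(Z)\le K$. This includes $K$ groups with arbitrary time paths, and $K$ cohorts with unrelated group memberships.
\item[(E2)] \emph{Staggered breaks.} If each individual changes label at most once, then $s(Z)\le2$. Indeed, order the periods of a pattern as $t_1<\dots<t_s$. For $1<j<s$, individual $i_j$ has two breaks between $t_{j-1}$ and $t_{j+1}$.
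\item[(E3)] \emph{Several individual-specific breaks.} If successive breaks of each individual are at least $\pi T$ apart, the same observation gives $t_{j+1}-t_{j-1}\ge\pi T$. Summing over $j$ gives $s(Z)\le2+2/\pi$.
\item[(E4)] \emph{Latent thresholds.} If $z_{it}=1+1\{a_i\le f_t\}$ for arbitrary unobserved numbers $a_i,f_t$, then the rows are nested and $s(Z)=1$.
\item[(E5)] \emph{Combinations.} If the individuals, or the periods, are divided into parts, then $s(Z)$ is at most the sum of the diagonal numbers of the parts.
\item[(E6)] \emph{Short episodes.} If each individual may have two breaks at unrestricted dates, then $s(Z)$ can equal $\min(N,T)$.
\end{enumerate}

\section{The Estimation Procedure}

The model and the conditions below are symmetric in $i$ and $t$, so we describe the procedure for $N\ge T$. It uses an integer bound $\kappa\ge2$, the number $k=\kappa^3$, and constants $p,a,B,m_0,\psi,r_0,\lambda,\tau,\eta,m$ that do not depend on $N$ or $T$. Let $\rho(u)=\min(u^2,B)$. For a set $A$ of individuals, let $b_t(A)$ be least squares on $A\times\{t\}$, projected onto the ball of radius $\kappa$. Set $b_t(A)=0$ if the design is singular.

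First split the sample, independently of the data. Put each individual in $I_1$ with probability $p$, each remaining one in $I_2$ with probability $p$, and each one still remaining in $I_3$ with probability $p$. The others form $I_0$. In the same way draw sets $J_1,J_2$ of periods, leaving $J_0$. The six steps below use disjoint sets of cells.

\medskip\noindent\textbf{Step 1 (approximate groups).} For every set $A$ of $m_0$ individuals and every $i\notin A$, compute
\[
Q(i,A)=|J_1|^{-1}\sum_{t\in J_1}\rho\big(y_{it}-x_{it}^\top b_t(A)\big).
\]
Let $Q_{\min}$ be the smallest of these numbers, and let $\mathcal N(A)=\{i\notin A:Q(i,A)\le Q_{\min}+5a\}$. While some $\mathcal N(A)$ contains at least $\psi N$ ungrouped individuals, make those individuals a new group. This gives disjoint groups $G_1,\dots,G_K$ with $K\le1/\psi$.

\medskip\noindent\textbf{Step 2 (provisional labels).} For $g\le K$ and $t\notin J_1$, let $\hat\theta_{gt}\in\mathbb R^{P+1}$ consist of $b_t(G_g\cap I_1)$ and the average of $\rho$ over the corresponding residuals. Give the pair $(g,t)$ weight $|G_g|$, and put $r=r_0/\sqrt N$. Call $\hat\theta_{gt}$ \emph{central} if the pairs whose estimates are within $2r$ of it have total weight at least $3pNT$. Choose a maximal family of central values with mutual distances above $6r$, and denote them by $(\bar\alpha_l,\bar v_l)$, $l\le\hat L$. Let $c_{gt}$ index the member nearest to $\hat\theta_{gt}$. If there is no central value, return the zero estimator.

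\medskip
Steps 3--5 are run separately in each group $G=G_g$. Write $c_t=c_{gt}$ and
\[
u_{it}=\rho(y_{it}-x_{it}^\top\bar\alpha_{c_t})-\bar v_{c_t}.
\]

\noindent\textbf{Step 3 (screening periods).} For $t\notin J_1$ compute $X_t=\sum_{i\in G\cap I_2}u_{it}$. Put
\[
S=\{t\notin J_1:X_t\le\lambda\sqrt N\},\qquad S'=\{t\notin J_1:X_t\le N^{2/3}\}.
\]

\noindent\textbf{Step 4 (screening individuals).} For $i\in G\setminus(I_1\cup I_2)$ compute $Y_i=\sum_{t\in S'\cap J_2}u_{it}$. Let $R$ be the set of these individuals with $Y_i\le\lambda\sqrt T$.

\medskip\noindent\textbf{Step 5 (removing hidden clusters).} For each $A\subset R\cap I_3$ with $|A|=m$, put
\[
F(A)=\Big\{t\in S\cap J_0:\sum_{i\in A}u_{it}\ge \frac{m}{4k^2}\Big\},\qquad
\Gamma^A_{tt'}=1\{t\ne t'\}\sum_{i\in (R\cap I_3)\setminus A}u_{it}u_{it'}
\]
for $t,t'\in F(A)$. Call $A$ \emph{admissible} if $|F(A)|\le\eta T$. Start from $S^*=S\cap J_0$. While there is an admissible $A$ for which the principal submatrix of $\Gamma^A$ on $F(A)\cap S^*$ has an eigenvalue above $\tau\rnt$, delete $F(A)$ from $S^*$.

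\medskip\noindent\textbf{Step 6 (pooling).} In each group retain the cells $(R\cap I_0)\times S^*$, with labels $c_t$. Let $\hat\cA_l$ be the set of all retained cells with label $l$, and let $\hat\alpha_l$ be least squares on $\hat\cA_l$. Set $\hat\beta_{it}=\hat\alpha_l$ on $\hat\cA_l$, and $\hat\beta_{it}=0$ on discarded cells. For $l>\hat L$ put $\hat\cA_l=\emptyset$.

\section{Asymptotic Properties}

\subsection{Preliminary}

We use the following conditions.
\begin{itemize}
\item[(C1)] The pairs $(x_{it},\epsilon_{it})$ are independent across cells, and $E(\epsilon_{it}\mid x_{it})=0$. The errors have a common unknown marginal distribution with $E\epsilon_{it}^4\le\kappa$.
\item[(C2)] $\|x_{it}\|\le\kappa$, and $\Sigma_{it}=Ex_{it}x_{it}^\top$ satisfies $\gamma_{\min}(\Sigma_{it})\ge1/\kappa$.
\item[(C3)] $L\le\kappa$, $\|\alpha_l\|\le\kappa$, and $\|\alpha_l-\alpha_{l'}\|\ge1/\kappa$ for $l\ne l'$.
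\item[(C4)] $s(Z)\le\kappa$.
\end{itemize}
All limits are taken along sequences $(N,T)$ with
\[
\omega=\frac{\min(N,T)}{\log(NT)}\to\infty .
\]

\begin{remark}
The distribution of $x_{it}$ may vary across cells and may depend on $Z$. Conditional heteroscedasticity is allowed. The common error distribution is used only to make $E\rho(\epsilon_{it})$ the same in all cells, so errors bounded by $\kappa$ with a common variance are also covered.
\end{remark}

\begin{definition}\label{def}
Let $\cZ$ be a class of structures. A possibly randomized estimator $(\hat\beta_{it})$ has the \emph{oracle property on $\cZ$} if, for every $\kappa$ and $\delta>0$,
\[
\sup\Pr\Big(\#\big\{(i,t):\rnt\,\|\hat\beta_{it}-\tilde\beta_{it}\|>\delta\big\}>\delta NT\Big)\to0 .
\]
The supremum is over all models \eqref{model} of size $N\times T$ that have $Z\in\cZ$ and satisfy (C1)--(C3). The estimator is \emph{$\rnt$-consistent on $\cZ$} if the upper quartile of the numbers $\rnt\|\hat\beta_{it}-\beta_{it}\|$ is $O_p(1)$ with the same uniformity.
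\end{definition}

These requirements are deliberately weak, which strengthens the impossibility results. In particular, the oracle property follows from uniform convergence of $\Pr(\hat\beta=\tilde\beta)$ to one.

\subsection{Asymptotic Property of the Proposed Estimator}

\begin{theorem}\label{upper}
For every $\kappa$ and $\delta>0$ there are tuning constants and numbers $h_0,\omega_0$, depending only on $(\kappa,\delta,P)$, with the following property. Suppose that (C1)--(C4) hold and $\omega\ge\omega_0$. The procedure takes at most $(NT)^{h_0}$ arithmetic operations. With probability at least $1-\delta$ we have $\hat L\le L$ and, after relabelling the true blocks,
\begin{itemize}
\item[(i)] $\sum_l|\cA_l\setminus\hat\cA_l|<\delta NT$;
\item[(ii)] $\sum_l|\hat\cA_l\setminus\cA_l|\le\delta\rnt$;
\item[(iii)] $\rnt\,\|\hat\alpha_l-\tilde\alpha_l\|\le\delta$ for every $l$ with $|\cA_l|\ge\delta NT$.
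\end{itemize}
\end{theorem}

Letting the constants change slowly removes the dependence on $\kappa$ and $\delta$.

\begin{corollary}\label{cor}
Let $h=h_{NT}\to\infty$, however slowly. There is one estimator, taking $(NT)^{h}$ operations, that has the oracle property on every class $\cZ$ with $\sup_{Z\in\cZ}s(Z)<\infty$.

Suppose that (C1)--(C4) hold, $L$ is fixed, $\min_l|\cA_l|\ge NT/\kappa$ and $E(\epsilon_{it}^2\mid x_{it})=\sigma^2\ge1/\kappa$. Let $\hat\sigma^2$ be the mean squared residual on the retained cells. Let $\hat V$ be block diagonal with blocks $\hat\sigma^2(\sum_{\hat\cA_l}x_{it}x_{it}^\top)^{-1}$. Then $\Pr(\hat L=L)\to1$ and, after relabelling,
\[
\hat V^{-1/2}(\hat\alpha-\alpha)\overset{D}{\to}N(0,I_{LP}).
\]
In particular, the usual Wald statistic for $q$ independent linear restrictions is asymptotically $\chi^2_q$ under the null.
\end{corollary}

\subsection{Necessity of the Condition on the Block Structure}

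Call $\cZ$ \emph{closed} if it is preserved by deleting periods and by deleting, reordering or duplicating individuals. The order of time is kept. Thus the classes in (E1), (E2), (E4) and (E6) are closed.

\begin{theorem}\label{iff}
Let $\cZ$ be closed, and fix any sequence with $N\ge T$ and $\omega\to\infty$. The following are equivalent.
\begin{itemize}
\item[(a)] $\sup_{Z\in\cZ}s(Z)<\infty$.
\item[(b)] Some estimator has the oracle property on $\cZ$.
\item[(c)] Some estimator has the oracle property on $\cZ$ when the errors are known to be $N(0,1)$ and independent of the regressors.
\end{itemize}
If $N/T\to\infty$, they are also equivalent to
\begin{itemize}
\item[(d)] Some estimator is $\rnt$-consistent on $\cZ$.
\end{itemize}
If $\cZ$ is also preserved by reordering and duplicating periods, then (a)--(c) are equivalent without the restriction $N\ge T$.
\end{theorem}

When $N/T\to\infty$ there is therefore no intermediate case. Ignorance of the structure either costs nothing to first order or destroys the parametric rate.

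\begin{remark}
Conditions on block sizes cannot replace (a). The proof that (c) implies (a) uses a large block and a sparse one. Append $N$ individuals who lie wholly in the sparse block, and apply the proof to the original $N$ rows. The likelihood ratio is unchanged. With $P=1$ we obtain Gaussian models with two blocks of comparable size and coefficient gap one. They satisfy the error, design and separation conditions of \citet{WYRX}. Hence, under those conditions alone, no rule for choosing tuning parameters and a local minimizer can return the oracle estimator w.p.a.1 for every sequence of structures.
\end{remark}

\subsection{The Computational Cost of the Oracle Property}

We use the planted clique hypothesis in the following form. For every sequence $k_n=o(\sqrt n)$, no randomized polynomial-time test, given $k_n$, distinguishes $G(2n,1/2)$ from $G(2n,1/2)$ with a uniformly planted $k_n$-clique with both error probabilities tending to zero. See \citet{MW}, and \citet{KM} for a recent account.

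\begin{theorem}\label{hard}
Let $N=2T\to\infty$. Let $\cZ$ consist of the structures with at most three distinct rows, at most two distinct columns, and two blocks of at least $NT/3$ cells each. Under the planted clique hypothesis, no randomized polynomial-time estimator has the oracle property on $\cZ$.
\end{theorem}

The reason is that two scales coincide. A hidden rectangle with sides $c\sqrt T$ shifts a block mean by an amount of order $c^2$ standard errors. As $c\to0$, finding such a rectangle becomes as hard as finding a planted clique of size $o(\sqrt T)$.

\section{Determination of the Tuning Parameters}

Given $\kappa$ and $\delta$, the constants are chosen in the order
\[
p,\quad a,\quad B,\quad m_0,\quad \psi,\quad r_0,\quad \lambda,\quad \tau,\quad \eta,\quad m .
\]
Each depends only on $\kappa$, $P$ and its predecessors, except that $p$ also depends on $\delta$. The Appendix gives the requirements. A fraction of order $p$ of the sample is discarded. The constants up to $\lambda$ reduce the number of mislabelled cells to $O_p(\rnt)$, and the last three reduce it to a small multiple of $\rnt$. The running time is $(NT)^{\max(m_0,m)+O(1)}$.

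The constants obtained from the proof are very large. The procedure establishes what is attainable, and we make no claim about its performance at ordinary sample sizes.

\section{Conclusion}

In the block model for two-dimensional heterogeneity, large diagonal patterns are the only obstacle to oracle inference. A single estimator attains the oracle limit on all classes that exclude them. Under the planted clique hypothesis its running time cannot be reduced to a polynomial.

Our conditions require independence across cells, a bounded number of separated coefficient values, and $\min(N,T)\gg\log(NT)$. Several of the papers cited in Section 1 allow serial dependence or additional fixed effects for their particular structures. Extending the characterization in those directions remains open.

\appendix
\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

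The letter $C$ denotes constants depending only on $\kappa$ and $P$. The constants $C',C_1,C_2,\dots$ may also depend on tuning constants already chosen. In the proof of Theorem~\ref{upper} we assume $N\ge T$ and take $\omega$ large. All $o(1)$ terms there are uniform over models satisfying (C1)--(C4).

\subsection*{Two lemmas}

Condition (C4) enters only through the first lemma.

\begin{lemma}\label{comb}
Assume (C3) and (C4). For $c\in\{1,\dots,L\}^T$ let $H_{it}=1\{z_{it}\ne c_t\}$, and call the cells with $H_{it}=1$ \emph{mismatches}. Every submatrix of $H$ has the following properties.
\begin{itemize}
\item[(i)] Some set of at most $k$ rows contains a mismatch in every nonzero column. The same holds with rows and columns interchanged.
\item[(ii)] If all row sums are at most $x$ and all column sums are at most $y$, there are at most $kxy$ mismatches.
\item[(iii)] If $n$ is a multiple of $k$ and every column has at least $n$ mismatches, there are $n$ rows in which every column has at least $n/k$ mismatches.
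\end{itemize}
The structure $Z$ also has the following properties.
\begin{itemize}
\item[(iv)] If any two rows in a set $G$ disagree in at most $x$ periods of a set $J$, then $Z$ is constant on $G\times\{t\}$ for all but at most $kx$ periods $t\in J$.
\item[(v)] For $0<\nu<1$, the rows can be partitioned into at most $K_0=K_0(\kappa,\nu)$ classes, within which any two rows disagree in at most $\nu T$ periods.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that $H$ contains an identity matrix of order $n$, up to the order of the rows. Sort its diagonal cells by the pair $(z_{it},c_t)$. Two or more cells with the same pair form the diagonal of a diagonal pattern. Hence $n\le L^2s(Z)\le k$.

(i) Take a minimal set of rows containing a mismatch in every nonzero column. By minimality, each of these rows has a mismatch in a column where the others have none. This gives an identity submatrix, so there are at most $k$ rows. The argument is symmetric.

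(ii) By (i), at most $kx$ columns are nonzero.

(iii) Apply (i) $n/k$ times, removing the selected rows each time. Before each application fewer than $n$ rows have been removed, so every column is still nonzero. Add arbitrary rows to reach exactly $n$.

(iv) Take $c$ to be one of the rows in $G$, and apply (i) to $G\times J$.

(v) For each $l$, the vectors $(1\{z_{it}\ne l\})_{t\le T}$ have VC dimension at most $k$, since a shattered set yields an identity submatrix for $c\equiv l$. By \citet{H}, a family of binary vectors of length $T$ with VC dimension at most $k$ and pairwise Hamming distances at least $xT$ has at most $e(k+1)(2e/x)^k$ members. Take a maximal such family with $x=\nu/(2L)$, and assign each row to a nearest member. Intersect the resulting $L$ partitions.
\end{proof}

\begin{lemma}\label{ls}
Assume (C1)--(C3), and put $v=E\rho(\epsilon_{it})$.
\begin{itemize}
\item[(i)] For nonrandom $b$ with $\|b\|\le\kappa$,
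\[
\big|E\rho(y_{it}-x_{it}^\top b)-v-(\beta_{it}-b)^\top\Sigma_{it}(\beta_{it}-b)\big|\le C/B.
\]
\item[(ii)] If $A$ is nonrandom and $z_{it}=l$ for all $i\in A$, then $E\|b_t(A)-\alpha_l\|^2\le C/|A|$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from $0\le u^2-\rho(u)\le u^4/B$ and $E(\epsilon_{it}\mid x_{it})=0$.

For (ii), Chebyshev's inequality gives $\gamma_{\min}(\sum_{A}x_{it}x_{it}^\top)\ge|A|/(2\kappa)$ except with probability $C/|A|$. On this event the estimation error is at most $2\kappa|A|^{-1}\|\sum_Ax_{it}\epsilon_{it}\|$, since projection does not increase it. Off the event it is at most $2\kappa$.
\end{proof}

\subsection*{Proof of Theorem \ref{upper}}

Fix a small $p>0$. We first show that, with probability at least $1-Cp-o(1)$, we have $\hat L\le L$ and
\begin{equation}\label{goal}
\sum_l|\cA_l\setminus\hat\cA_l|\le CpNT,\qquad \sum_l|\hat\cA_l\setminus\cA_l|\le4p\rnt .
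\end{equation}

\subsubsection*{The first step: the groups are nearly homogeneous}

Put $a=p/(41k^2)$, and choose $B\ge1$ so that the bound in Lemma~\ref{ls}(i) is at most $a$. Put $\nu=a/(16k\kappa^4)$, and fix the classes of Lemma~\ref{comb}(v). Define
\[
q(i,A)=|J_1|^{-1}\sum_{t\in J_1}(\beta_{it}-b_t(A))^\top\Sigma_{it}(\beta_{it}-b_t(A))\ge0 .
\]
We have $|J_1|\ge pT/2$ w.p.a.1. Apply Hoeffding's inequality conditionally on $J_1$ and the data in the rows $A$, and take a union bound over at most $N^{m_0+1}$ pairs. Since $\log N=o(T)$, w.p.a.1
\begin{equation}\label{Q}
|Q(i,A)-v-q(i,A)|\le2a\qquad\text{for all }A\text{ and }i\notin A .
\end{equation}
Similarly, by Hoeffding's inequality for sampling without replacement, w.p.a.1 every pair of rows has disagreement fractions on $J_1$ and on all periods that differ by at most $\nu$.

In each class with more than $m_0$ rows, fix a subset $A$ of size $m_0$. By Lemma~\ref{comb}(iv), the class is nonconstant in at most $2k\nu|J_1|$ periods of $J_1$. For $i$ in the class, these periods contribute at most $8k\kappa^4\nu=a/2$ to $q(i,A)$. Each other period has a summand at most $\kappa^2\|b_t(A)-\beta_{it}\|^2$. These upper bounds do not depend on $i$. They are bounded and independent over $t$, with means at most $C/m_0$. For $m_0$ large it follows that, w.p.a.1, $q(i,A)\le a$ throughout each such class.

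By \eqref{Q}, $v-2a\le Q_{\min}\le v+3a$. Thus each class, apart from at most $m_0$ rows, lies in some $\mathcal N(A)$. With $\psi=p/(2K_0)$, at most $K_0(\psi N+m_0)\le pN$ rows remain ungrouped.

Conversely, every member of every $\mathcal N(A)$ has $q(i,A)\le10a$. By (C2) and (C3), two members disagree on a fraction at most $40\kappa^3a=40ka$ of $J_1$, and hence in at most $41kaT$ periods in all. Call $(g,t)$ \emph{pure} if $Z$ is constant on $G_g\times\{t\}$. Lemma~\ref{comb}(iv) shows that each group has at most $41k^2aT=pT$ impure periods.

\subsubsection*{The second step: most provisional labels are correct}

Condition on Step 1 and on $I_1$. W.p.a.1, $|G_g\cap I_1|\ge p\psi N/2$ for all $g$. Put $\theta_l=(\alpha_l,v)$. The function $\rho$ is bounded and $2\sqrt B$-Lipschitz. Lemma~\ref{ls}(ii) therefore gives $E\|\hat\theta_{gt}-\theta_l\|^2\le C'/N$ for a pure pair with label $l$.

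Call such a pair \emph{accurate} if $\|\hat\theta_{gt}-\theta_l\|\le r$. Choose $r_0^2\ge C'/p^2$. By Markov's inequality, with probability at least $1-p$ the pairs that are not accurate, including the impure ones, have weight at most $2pNT$.

On this event every central value is within $2r$ of an accurate estimate, hence within $3r$ of some $\theta_l$. The selected values are more than $6r$ apart, so they correspond to distinct labels. Thus $\hat L\le L$, and after relabelling
\begin{equation}\label{pilot}
\|(\bar\alpha_l,\bar v_l)-\theta_l\|\le3r_0/\sqrt N\qquad(l\le\hat L).
\end{equation}
Suppose the accurate pairs with label $l$ have weight at least $3pNT$. Then their estimates are all central, and each is within $6r$ of a selected value. Since $10r<1/\kappa$, all these pairs receive label $l$. Consequently the pairs that are impure or wrongly labelled have weight at most $(2+3L)pNT$.

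\subsubsection*{The third step: screening leaves $O_p(\rnt)$ mismatches}

Condition on Steps 1 and 2, on the events above, and fix a group $G$. Consider $H_{it}=1\{z_{it}\ne c_t\}$ for $i\in G\setminus I_1$ and $t\notin J_1$. The corresponding $u_{it}$ are independent, with $|u_{it}|\le B$. Put $\mu=1/(2k)$. By \eqref{pilot}, Lemma~\ref{ls}(i), (C2) and (C3),
\begin{equation}\label{means}
|Eu_{it}|\le C_1/\sqrt N\quad\text{if }H_{it}=0,\qquad \mu\le Eu_{it}\le B\quad\text{if }H_{it}=1 .
\end{equation}
Choose $\lambda=\max(2C_1,2B/p)$. The following quantities are fixed under the conditioning:
\[
d_t=\sum_{i\in G\setminus I_1}H_{it},\qquad \cD=\{t\notin J_1:d_t\le N^{0.6}\},\qquad e_i=\sum_{t\in\cD}H_{it}.
\]

Averaging also over $I_2$, the statistic $X_t$ is a sum of at most $N$ independent terms bounded by $B$, and
\[
p\mu d_t-C_1\sqrt N\le EX_t\le Bd_t+C_1\sqrt N .
\]
By Hoeffding's inequality, $\max_t|X_t-EX_t|\le N^{0.55}$ w.p.a.1. Hence the event
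\[
\mathcal E=\big\{S\subset\cD\subset S'\subset\{t:d_t\le N^{3/4}\}\big\}
\]
holds w.p.a.1. Given Step 3, and averaging over $J_2$, the statistic $Y_i$ has variance at most $B^2T$. On $\mathcal E$ its mean is at least $p\mu e_i-C_1\sqrt T$, because $T\le N$. With $C_2=(4\lambda/(p\mu))^2$, Chebyshev's inequality gives
\begin{equation}\label{survive}
\Pr(t\in S)\le C_2N/d_t^2,\qquad \Pr(i\in R\mid\text{Step 3})\le C_2T/e_i^2\quad\text{on }\mathcal E .
\end{equation}
For instance, the first bound is trivial unless $p\mu d_t\ge4\lambda\sqrt N$, in which case $EX_t-\lambda\sqrt N\ge p\mu d_t/2$.

The screening discards little. A period with $d_t=0$ is rejected with probability at most $4B^2/\lambda^2\le p^2$. The same holds for an individual with no mismatch in $S'$. On $\mathcal E$, Lemma~\ref{comb}(i) shows that at most $kN^{3/4}$ individuals have a mismatch in $S'$.

We now count the surviving mismatches. The level of row $i$ is the least integer $j\ge0$ with $e_i\le2^j\sqrt T$. The level of column $t\in\cD$ is the least integer $j'\ge0$ with $d_t\le2^{j'}\sqrt N$. By Lemma~\ref{comb}(ii), at most $k2^{j+j'}\rnt$ mismatches have levels $(j,j')$. By \eqref{survive}, the probability that $\mathcal E$ holds and a given one of them lies in $R\times S$ is at most $16C_2^24^{-j-j'}$. Their expected number in $R\times S$ on $\mathcal E$ is therefore at most
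\[
16kC_2^2\,2^{-j-j'}\rnt .
\]
Put $C_3=64kC_2^2$, $\zeta=p\psi$ and $C_4=C_3/\zeta$. Let $\Lambda$ be a power of two with $\Lambda\ge C_3/\zeta^2$. The sum of the last display over all levels is $C_3\rnt$. Its sum over levels with $\max(2^j,2^{j'})>\Lambda$ is at most $C_3\rnt/\Lambda$. Thus, with probability at least $1-2\zeta-o(1)$, the event $\mathcal E$ holds and
\begin{equation}\label{total}
R\times S\text{ contains at most }C_4\rnt\text{ mismatches},
\end{equation}
of which at most $\zeta\rnt$ have $e_i>\Lambda\sqrt T$ or $d_t>\Lambda\sqrt N$.

Define
\[
R^\circ=\{i\in R:e_i\le\Lambda\sqrt T\},\qquad
\cM=\Big\{t\in S\cap J_0:\ d_t\le\Lambda\sqrt N,\ \sum_{i\in R^\circ}H_{it}>\frac{\sqrt N}{\Lambda^2}\Big\}.
\]
Consider the columns of $S$ with at most $\sqrt N/\Lambda^2$ mismatches in $R^\circ$. By Lemma~\ref{comb}(ii), they contain at most $k\rnt/\Lambda\le\zeta\rnt$ mismatches in $R^\circ$ altogether. Therefore
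\begin{equation}\label{outside}
R\times\big((S\cap J_0)\setminus\cM\big)\text{ contains at most }2\zeta\rnt\text{ mismatches}.
\end{equation}

\subsubsection*{The fourth step: the spectral test deletes few periods}

Condition on Steps 1--4, on the events above, and on $I_3$. The data in $I_3\times J_0$ have not yet been used. Put $\tau=p\zeta/(48k^4\Lambda^3)$.

Fix $A$, condition on its rows, and suppose it is admissible. On $((R\cap I_3)\setminus A)\times F(A)$ write $(u_{it})=M+O+W$, where $M_{it}=H_{it}Eu_{it}$, $O_{it}=(1-H_{it})Eu_{it}$, and $W$ is centered. By \eqref{means} and \eqref{total},
\[
\|M\|_F^2\le B^2C_4N,\qquad \|O\|_F^2\le C_1^2\eta T .
\]
Let $\bar U=M+O$. For $\eta\le1$ it follows that $\|\off(\bar U^\top\bar U-M^\top M)\|\le C'\sqrt{\eta NT}$. For a unit vector $w$,
\begin{align*}
w^\top\{\Gamma^A-\off(\bar U^\top\bar U)\}w
&=\sum_i\Big\{\Big(\sum_tw_tW_{it}\Big)^2-\sum_tw_t^2W_{it}^2\Big\}\\
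&\quad+2\sum_{i,t}W_{it}w_t\sum_{t'\ne t}w_{t'}\bar U_{it'} .
\end{align*}
The first sum has at most $N$ independent centered terms, each with sub-exponential norm at most $CB^2$. The second is linear in $W$, and its squared coefficients sum to at most $4\|\bar U\|_F^2\le C'N$. By the inequalities of Bernstein and Hoeffding \citep[Chapter~2]{V}, the right side is at most $C'(\sqrt{Nx}+x)$ in absolute value except with probability $4e^{-x}$.

Take $x=4\eta T$. The unit sphere has a $1/4$-net of at most $9^{\eta T}$ points, and the norm of a symmetric matrix is at most twice its largest absolute quadratic form on the net. Since $4N^m9^{\eta T}e^{-4\eta T}\to0$, w.p.a.1
\begin{equation}\label{noise}
\|\Gamma^A-\off(M^\top M)\|\le C_5\sqrt{\eta NT}\le\tfrac12\tau\rnt\qquad\text{for all admissible }A .
\end{equation}
Here $C_5$ does not depend on $\eta$ or $m$, and we choose $\eta\le1$ so that
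\[
C_5\sqrt\eta\le\tau/2,\qquad 2B^2C_4\eta/\tau\le p .
\]

Suppose a deletion occurs, and let $M_*$ consist of the columns of $M$ in the current set $F(A)\cap S^*$. By \eqref{noise},
\[
\|M_*\|_F^2\ge\gamma_{\max}(\off(M_*^\top M_*))\ge\tfrac12\tau\rnt .
\]
The deletion thus removes at least $\tau\rnt/(2B^2)$ mismatches from $R\times S^*$. By \eqref{total} there are at most $2B^2C_4/\tau$ deletions. They remove at most $pT$ periods in total.

\subsubsection*{The fifth step: the spectral test leaves few mismatches}

In view of \eqref{outside} we may assume $\cM\ne\emptyset$. Let $m$ be a multiple of $k$, and put
\[
n_0=k\big\lfloor p\sqrt N/(3k\Lambda^2)\big\rfloor\ge p\sqrt N/(4\Lambda^2).
\]
The sets $R^\circ$ and $\cM$ were determined before $I_3$ was revealed. By Chernoff's bound, w.p.a.1 over $I_3$, every $t\in\cM$ has at least $n_0+m$ mismatches in $R^\circ\cap I_3$. Lemma~\ref{comb}(iii) then gives $A^*\subset R^\circ\cap I_3$ of size $m$ in which every $t\in\cM$ has at least $m/k$ mismatches. We choose $A^*$ without reference to the data in $I_3\times J_0$.

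By \eqref{means}, $\sum_{i\in A^*}u_{it}$ has mean at least $m/(2k^2)-o(1)$ if $t\in\cM$. Its mean is $o(1)$ if $t$ has no mismatch in $A^*$. In either case it falls on the wrong side of $m/(4k^2)$ with probability at most $64k^4B^2/m$. At most $m\Lambda\sqrt T=o(T)$ periods of $S$ have a mismatch in $A^*$. Hence
\[
E|F(A^*)|\le64k^4B^2T/m+o(T).
\]
By \eqref{total}, the expected number of mismatches in $R\times(\cM\setminus F(A^*))$ is at most $64k^4B^2C_4\rnt/m$. For $m$ large, Markov's inequality shows that with probability at least $1-2\zeta-o(1)$ the set $A^*$ is admissible and
\begin{equation}\label{missed}
R\times(\cM\setminus F(A^*))\text{ contains at most }\zeta\rnt\text{ mismatches}.
\end{equation}

It remains to consider $\mathcal B=\cM\cap F(A^*)\cap S^*$ for the final $S^*$. Let $b=|\mathcal B|$, and suppose $b\ge2k$. By Lemma~\ref{comb}(iii), there are $n_0$ rows in $(R^\circ\cap I_3)\setminus A^*$ whose numbers $n_i$ of mismatches in $\mathcal B$ have average at least $b/k$. Let $M$ be the matrix associated with $A^*$, and let $w$ equal $b^{-1/2}$ on $\mathcal B$ and zero elsewhere. The entries of $M$ are nonnegative, so Jensen's inequality gives
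\[
w^\top\off(M^\top M)w\ge\frac{\mu^2}{b}\sum_in_i(n_i-1)\ge\frac{\mu^2n_0b}{2k^2}.
\]
By the stopping rule and \eqref{noise}, the left side is at most $\frac32\tau\rnt$. Therefore
\[
b\le48k^4\Lambda^2\tau\sqrt T/p=\zeta\sqrt T/\Lambda .
\]
For large $T$ this bound also holds when $b<2k$. Each column of $\cM$ has at most $\Lambda\sqrt N$ mismatches, so $R\times\mathcal B$ contains at most $\zeta\rnt$.

Together with \eqref{outside} and \eqref{missed}, this shows that $R\times S^*$ contains at most $4\zeta\rnt$ mismatches with probability at least $1-4\zeta-o(1)$. There are at most $1/\psi$ groups and $\zeta=p\psi$. The second bound in \eqref{goal} follows.

For the first bound, a cell is retained with its true label unless it lies
\begin{itemize}
\item outside $I_0\times J_0$, or in an ungrouped row;
\item in an impure or wrongly labelled pair $(g,t)$;
\item in a period with $d_t=0$ rejected in Step 3, or in a row rejected in Step 4; or
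\item in a period deleted in Step 5.
\end{itemize}
On the events $\mathcal E$, the third kind has expected size at most $(2p^2+o(1))NT$, and so has size at most $2pNT$ with probability at least $1-p-o(1)$. The other kinds have size at most $CpNT$, by the law of large numbers and the bounds above. This proves \eqref{goal}.

\subsubsection*{The sixth step: comparison with the oracle}

Let $|\cA_l|\ge\delta NT$. Put
\[
\hat\Omega=\sum_{\hat\cA_l}x_{it}x_{it}^\top,\qquad \hat g=\sum_{\hat\cA_l}x_{it}(y_{it}-x_{it}^\top\alpha_l),
\]
and define $\tilde\Omega,\tilde g$ in the same way with $\cA_l$. The difference $\hat g-\tilde g$ has three parts.

The first is minus the sum of $x_{it}\epsilon_{it}$ over $\cA_l\setminus(I_0\times J_0)$. This set is independent of the data, so the sum has second moment at most $CpNT$.

The second is a signed sum of $x_{it}\epsilon_{it}$ over the cells of $I_0\times J_0$ that lie in exactly one of $\cA_l$ and $\hat\cA_l$. This set, the relabelling and the event \eqref{goal} are determined by the split and the data outside $I_0\times J_0$. On \eqref{goal}, the conditional second moment of the sum is thus at most $CpNT$.

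The third is the sum of $x_{it}x_{it}^\top(\beta_{it}-\alpha_l)$ over $\hat\cA_l\setminus\cA_l$. On \eqref{goal} its norm is at most $Cp\rnt$.

By Chebyshev's inequality, with probability at least $1-C\sqrt p-o(1)$ we have, for all such $l$,
\begin{gather*}
\|\hat g-\tilde g\|\le Cp^{1/4}\rnt,\qquad \|\tilde g\|\le p^{-1/4}\rnt,\\
\|\hat\Omega-\tilde\Omega\|\le CpNT,\qquad\gamma_{\min}(\tilde\Omega)\ge\delta NT/(2\kappa).
\end{gather*}
Since $\hat\alpha_l-\tilde\alpha_l=\hat\Omega^{-1}\hat g-\tilde\Omega^{-1}\tilde g$, for small $p$ this gives
\[
\rnt\,\|\hat\alpha_l-\tilde\alpha_l\|\le Cp^{1/4}/\delta^2 .
\]
Choosing $p$ small, and then $\omega_0$ large, proves (i)--(iii).

Finally, Step 1 enumerates at most $N^{m_0}$ sets. In each group, Step 5 makes at most $T$ deletions and runs at most $N^m$ tests of positive semidefiniteness between deletions. All other computations are polynomial. \qed

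\subsection*{Proof of Corollary \ref{cor}}

For $j\ge2$, let $h_j$ and $\omega_j\ge j$ be the numbers in Theorem~\ref{upper} for $\kappa=j$ and $\delta=1/j$. Run the procedure with the largest $j$ such that $h_j\le h$ and $\omega_j\le\omega$, and return zero if there is none. This $j$ tends to infinity. Conditions (C1)--(C4) become weaker as $\kappa$ increases, so Theorem~\ref{upper} eventually applies to any fixed set of conditions.

With probability at least $1-1/j$, we then have $\rnt\|\hat\beta_{it}-\tilde\beta_{it}\|\le1/j$ outside the sets $\cA_l\setminus\hat\cA_l$ and the blocks of fewer than $NT/j$ cells. These exceptions contain at most $(L+1)NT/j$ cells. This proves the oracle property.

If all blocks have at least $NT/\kappa$ cells, Theorem~\ref{upper}(i) makes every $\hat\cA_l$ nonempty w.p.a.1, so $\hat L=L$. Also $\rnt(\hat\alpha-\tilde\alpha)=o_p(1)$, and $\hat\Omega-\tilde\Omega=o_p(NT)$ for each block. There are $o_p(NT)$ discarded or mislabelled cells. By the Cauchy--Schwarz inequality and the fourth-moment bound, they contribute $o_p(NT)$ to $\sum(1+\epsilon_{it}^2)$. Hence $\hat\sigma^2-\sigma^2=o_p(1)$. Lyapunov's central limit theorem for the independent block sums $\sum_{\cA_l}x_{it}\epsilon_{it}$ completes the proof. \qed

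\subsection*{Proof of Theorem \ref{iff}}

Corollary~\ref{cor} shows that (a) implies (b), and (b) clearly implies (c). Also (b) implies (d), because the blocks with fewer than $NT/(8\kappa)$ cells cover at most one eighth of the panel, and the oracle is $\rnt$-consistent on the others.

Suppose (a) fails. Take a diagonal pattern of order $T+1$, delete everything else, and delete one of its periods. By closure, $\cZ$ contains, up to the names of the labels, every $N\times T$ binary array $(\xi_{it})$ with at most one $1$ in each row.

Let $x_{it}$ consist of an intercept and $P-1$ independent random signs. Let
\[
y_{it}=\xi_{it}+\epsilon_{it},\qquad \epsilon_{it}\sim N(0,1),
\]
with $\xi$, the regressors and the errors independent. For $0<q\le1/T$ consider three laws.
\begin{itemize}
\item Under $\mathbb P_0$, $\xi\equiv0$.
\item Under $\mathbb P_1$, the rows of $\xi$ are independent. Each is zero with probability $1-Tq$, and otherwise has a single $1$ in a uniformly chosen period.
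\item Under $\mathbb P_2$, the $\xi_{it}$ are independent Bernoulli$(q)$ variables.
\end{itemize}
The law $\mathbb P_1$ is a mixture of models with structure in $\cZ$, so uniform guarantees apply to it. The law $\mathbb P_2$ is a model with a single block, intercept $q$, and identically distributed errors $\epsilon_{it}+\xi_{it}-q$. All these models satisfy (C1)--(C3) with one value of $\kappa$. The regressors are independent of $y$ and do not enter the likelihood ratios. Given an estimator, let $\hat m$ be the median of the $NT$ estimated intercepts. Let $\bar y$ be the sample mean, and let $\phi_j$ be the $N(j,1)$ density.

\medskip\noindent\emph{Failure of (c).} Take $q=(NT)^{-1/2}\le1/T$. For one row, the likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ is $1+q\sum_t\{\phi_1(y_{it})/\phi_0(y_{it})-1\}$. Hence
\[
E_0(d\mathbb P_1/d\mathbb P_0)^2=\{1+Tq^2(e-1)\}^N\le e^{e-1}.
\]
By the Cauchy--Schwarz inequality, events whose $\mathbb P_0$-probability tends to zero also have $\mathbb P_1$-probability tending to zero.

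Under $\mathbb P_0$ the oracle intercept is $\bar y+o_p(q)$. Under $\mathbb P_1$ we have $\sum\xi_{it}=(1+o_p(1))NTq$, and the oracle intercept of the large block is
\[
(NT)^{-1}\sum\epsilon_{it}+o_p(q)=\bar y-q+o_p(q).
\]
The oracle property would make $(\hat m-\bar y)/q$ converge in probability to $0$ under $\mathbb P_0$ and to $-1$ under $\mathbb P_1$. This is a contradiction.

\medskip\noindent\emph{Failure of (d).} Let $N/T\to\infty$ and $q=\min(T^{-1},N^{-1/3}T^{-1/2})$, so that $q\rnt\to\infty$. Put $f=(1-q)\phi_0+q\phi_1$ and $\ell=(\phi_1-\phi_0)/f$. Then $\int\ell f=0$ and $\chi=\int\ell^2f\le(e-1)/(1-q)\le4$. For one row, the likelihood ratio of $\mathbb P_1$ to $\mathbb P_2$ is
\[
E_\xi\prod_t\{1+(\xi_{it}-q)\ell(y_{it})\},
\]
where $\xi$ has its law under $\mathbb P_1$. For any $j\ge1$ distinct periods, the product of the $\xi_{it}-q$ has expectation $(-q)^j+jq(-q)^{j-1}=(1-j)(-q)^j$. Products of the $\ell(y_{it})$ over different sets of periods are orthogonal under $\mathbb P_2$. The second moment of the row likelihood ratio is therefore
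\[
1+\sum_{j=2}^T\binom Tj(j-1)^2(q^2\chi)^j\le1+CT^2q^4 .
\]
Since $NT^2q^4\le N^{-1/3}$, the total variation distance between $\mathbb P_1$ and $\mathbb P_2$ tends to zero. A $\rnt$-consistent estimator would have $\hat m/q\to0$ under $\mathbb P_1$ and $\hat m/q\to1$ under $\mathbb P_2$. This is again a contradiction.

For the last assertion, pass to a subsequence on which $N\ge T$ or $T\ge N$. In the second case interchange individuals and periods. \qed

\subsection*{Proof of Theorem \ref{hard}}

Put $T=n$ and $N=2n$, and generate the regressors as in the preceding proof. Let the errors have mass function $f(j)=2^{-|j|}/3$ on the integers. Let $f_0(j)=2^{j-1}1\{j\le0\}$, which is also a mass function. Checking $j\ge1$ and $j\le0$ separately gives
\begin{equation}\label{kernel}
f(j)=\tfrac12f(j-1)+\tfrac12f_0(j).
\end{equation}

Take a graph on $2n$ vertices. For $i,t\le n$, draw $y_{it}$ from $f(\cdot-1)$ if the vertices $i$ and $n+t$ are adjacent, and from $f_0$ otherwise. For $i>n$, draw $y_{it}$ from $f(\cdot-1)$. All draws are independent, and w.p.a.1 they take polynomially many coin flips.

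By \eqref{kernel}, a graph without a planted clique yields model \eqref{model} with intercept $0$ in the upper half and $1$ in the lower half. Given the vertices of a planted clique, the only change is that the intercept equals $1$ on a rectangle $A\times A'$ in the upper half. Here $A$ and $A'$ correspond to the parts of the clique in the two halves of the vertex set. For cliques of size $o(\sqrt n)$ these structures belong to $\cZ$, and (C1)--(C3) hold with a fixed $\kappa$.

Let $\bar y$ be the mean of the upper half, and set $|A||A'|=0$ if no clique is planted. Since $|A||A'|\le n$, the oracle intercept of the block with intercept $0$ is
\[
\bar y-|A||A'|/n^2+O_p(n^{-3/2}).
\]
Suppose a polynomial-time estimator has the oracle property on $\cZ$. Let $\hat m$ be the median of its intercepts over the upper half. By the uniformity in Definition~\ref{def}, there is a sequence $\delta_n\to0$ such that, uniformly over these models, $\hat m$ is within $\delta_n/n$ of that oracle intercept w.p.a.1. We may take $\delta_n\ge n^{-1/4}$.

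Set $k_n=\lceil\delta_n^{1/4}\sqrt n\rceil=o(\sqrt n)$. Both $\delta_n/n$ and $n^{-3/2}$ are $o(k_n^2/n^2)$. For a uniformly planted $k_n$-clique, $|A||A'|=(1+o_p(1))k_n^2/4$. Hence $n^2(\bar y-\hat m)/k_n^2$ converges in probability to $0$ without a planted clique and to $1/4$ with one. Comparing it with $1/8$ gives a polynomial-time test with vanishing error probabilities, contrary to the planted clique hypothesis. \qed

\end{document}
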